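\documentclass[aps,pre,onecolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Attracting pulsations in a population of oscillatory and excitable elements\\ with a truncated frequency distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the infinite-$N$ limit of the pulse-coupled model of Kuramoto, Shinomoto, and Sakaguchi, keeping the sharp cutoffs in their frequency distribution. We allow any positive analytic density on an interval and any symmetric unimodal pulse, and consider steady states in which every element fires. Under a slope condition and a nonresonance condition, both automatic for inhibitory coupling, such a state is the center of a disk of periodic orbits. Our main result is that this disk attracts nonlinearly. After any small smooth perturbation that has the Ott-Antonsen form at the two extreme frequencies, the activity returns to the disk at the rate $1/(t\log^2 t)$, and the population converges weakly to one of the orbits. A typical weak stimulus therefore leaves it pulsating forever. The two conditions hold for the high activity state of the original 1987 model whenever the dimensionless coupling is at least 20; that state first appears at a coupling near 15.
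\end{abstract}

\maketitle

\section{Introduction}

In 1987, Kuramoto, Shinomoto, and Sakaguchi~\cite{KSS} asked how a population of neurons can keep itself active when none of them can fire alone. With the firing phase placed at $\theta=0$, their model is
\begin{equation}
\dot\theta_i=\omega_i+b\cos\theta_i+\frac KN\sum_{j=1}^N P(\theta_j),
\label{finiteN}
\end{equation}
where $P=\delta$, $K>0$, and the $\omega_i$ are uniformly distributed on $(0,b)$. For $N\to\infty$ and strong enough coupling, they found a steady ``on'' state alongside the silent ``off'' state. Their self-consistency argument did not decide stability.

O'Keeffe and Strogatz~\cite{OS} returned to the problem in 2016. They replaced the uniform distribution with a Lorentzian, for which the Ott-Antonsen ansatz~\cite{OA} gives a planar flow. With excitatory coupling they found only steady attractors. Lasting pulsations appeared for narrow inhibitory pulses but not for broad ones, and they asked for the critical width. The Lorentzian is the standard choice in this subject~\cite{MPR}. It often behaves like other distributions, though not always~\cite{LCT,PM}, so the stability of the original on state remained unsettled.

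Two features of the uniform distribution place it outside the nonlinear stability theory known to us. That theory explains relaxation as Landau damping~\cite{SMM} and treats it through a Volterra equation~\cite{FGG,DFG,DF}. It assumes a frequency density smooth enough to make the kernel integrable, whereas a jump produces a kernel that decays like $1/t$. In addition, a sharp edge can support a collective mode that is not damped at all. Both effects are known at the linear level for Vlasov equations~\cite{Mathur,BOY,HRSS}. When such a mode is present, the nonlinear terms must be controlled around a motion whose amplitude and frequency are not known in advance.

Here we prove a nonlinear stability theorem that accommodates both features. It concerns states in which all elements fire, subject to a slope condition and a nonresonance condition. Such a state is surrounded by a continuum of pulsating states. The continuum attracts all small smooth perturbations that have the Ott-Antonsen form at the two ends of the frequency interval, and in particular all those on the Ott-Antonsen manifold. We verify the two conditions for the 1987 model when $K\ge 20b$. In that range its on state is stable to these perturbations, but it is not an attractor: the population retains a permanent record of a weak stimulus in the amplitude of its rhythm.

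\section{The model}

We rescale time so that $b=1$ and work with the continuum version of Eq.~\eqref{finiteN}. Let $\rho(\theta,\omega,t)$ be the probability density of the phases of the elements with natural frequency $\omega$. Then
\begin{equation}
\partial_t\rho+\partial_\theta\big[(\omega+\cos\theta+u)\rho\big]=0,\qquad
u=K\sigma+J,\qquad
\sigma=\int_I g(\omega)\int_0^{2\pi}P\rho\,d\theta\,d\omega .
\label{pde}
\end{equation}
Here $\sigma(t)$ is the activity, $J(t)$ is a continuous external stimulus, and $u(t)$ is the total drive. We assume throughout that
\begin{itemize}
\item $g$ is a probability density, positive and real analytic on the closed interval $I=[\omega_1,\omega_2]$ and zero outside it;
\item $P$ is either $\delta$ or a nonconstant, nonnegative, even, integrable function that is nonincreasing on $(0,\pi]$.
\end{itemize}
Thus $g$ may be uniform, or a truncated Lorentzian or Gaussian, and $P$ may be either pulse of Ref.~\cite{OS}.

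Equation~\eqref{pde} has a unique global solution for $C^1$ initial data. Indeed, for a prescribed drive, $\rho$ and $\partial_\theta\rho$ are bounded on each interval $[0,T]$ independently of $u$. Two drives therefore produce activities that differ by at most $C_T\int_0^t|u-\tilde u|$, and Picard iteration converges.

The Ott-Antonsen densities are the Poisson kernels
\[
\Pi_\alpha(\theta)=\frac1{2\pi}\frac{1-|\alpha|^2}{|e^{i\theta}-\alpha|^2},\qquad |\alpha|<1,
\]
whose $n$th moments are $\alpha^n$. The point $e^{i\theta}$ obeys the Riccati equation
\begin{equation}
\dot\alpha=i(\omega+u)\alpha+\frac i2(1+\alpha^2).
\label{riccati}
\end{equation}
Its flow consists of M\"obius maps, so a Poisson kernel remains one, and its parameter also obeys Eq.~\eqref{riccati}~\cite{OA,MMS}. Its contribution to the activity is
\[
\int P\,\Pi_\alpha\,d\theta=\re h(\alpha),\qquad
h(z)=p_0+2\sum_{n\ge1}p_nz^n,\qquad p_n=\frac1{2\pi}\int P\cos n\theta\,d\theta .
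\]
For $P=\delta$ we have $h(z)=(1+z)/[2\pi(1-z)]$. Every other admissible pulse is a constant plus a positive superposition of indicators of arcs $|\theta|<\vartheta$, with $0<\vartheta<\pi$. For such an indicator, $h'(z)=(2/\pi)\sin\vartheta/(1-2z\cos\vartheta+z^2)$. Hence $h'>0$ on $(-1,1)$ in all cases.

A \emph{firing state} is a steady solution with $J=0$ whose drive $u_*$ satisfies $\omega_1+u_*>1$. Its density is $\Pi_{\alpha_*(\omega)}$, where
\[
\nu(\omega)=\sqrt{(\omega+u_*)^2-1},\qquad \alpha_*=\nu-\omega-u_*\in(-1,0).
\]
The firing frequencies $\nu$ fill the band $[\nu_1,\nu_2]$, with $\nu_j=\nu(\omega_j)$. Self-consistency requires
\[
u_*=KF(u_*),\qquad F(u)=\int_I g(\omega)\,h\Big(\sqrt{(\omega+u)^2-1}-\omega-u\Big)\,d\omega .
\]

\section{Results}

\subsection{Long-term behavior}

Linearizing Eq.~\eqref{riccati} about a firing state gives $\dot\alpha_1=i\nu\alpha_1+i\alpha_*u_1$ for the perturbations $\alpha_1$ and $u_1$. A perturbation of the drive proportional to $e^{\lambda t}$ is then self-consistent when $D(\lambda)=0$, where
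\begin{equation}
D(\lambda)=1-K\int_I\frac{W(\omega)\,d\omega}{\lambda^2+\nu^2},\qquad W=g\,h'(\alpha_*)\,|\alpha_*|\,\nu>0 .
\label{D}
\end{equation}
Since $\partial\alpha_*/\partial u_*=|\alpha_*|/\nu$, we have $D(0)=1-KF'(u_*)$.

\begin{lemma}\label{lem:D}
Let $K\neq0$. The function $D$ is continuous on $\re\lambda\ge0$ except at $\pm i\nu_j$, where $D(\lambda)/\log(\lambda\mp i\nu_j)$ has a nonzero limit. If $KF'(u_*)>1$, then $D$ has a positive zero. If $KF'(u_*)<1$, its only zeros in $\re\lambda\ge0$ are a simple pair $\pm i\Omega_0$, with $0<\Omega_0<\nu_1$ for $K>0$ and $\Omega_0>\nu_2$ for $K<0$.
\end{lemma}

\begin{proof}
As a function of $z=-\lambda^2$, the integral in Eq.~\eqref{D} is a Cauchy integral with a smooth positive density on $[\nu_1^2,\nu_2^2]$. It diverges logarithmically at the endpoints. Its imaginary part is nonzero for nonreal $z$ and, by the Plemelj formula, on both sides of the open segment. On the rest of the real line it has positive derivative, rising from $0$ to $+\infty$ for $z<\nu_1^2$ and from $-\infty$ to $0$ for $z>\nu_2^2$. It therefore equals $1/K$ exactly once, and the sign of $D(0)$ gives the sign of this root $z$.
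\end{proof}

So the usual slope test never yields damping here: a state that passes it has an undamped mode. To describe the nonlinear dynamics, put
\[
L(t)=\log(e+t),\qquad m(t)=\frac1{(e+t)L(t)^2},
\]
and let a hat denote the Laplace transform.

\begin{theorem}\label{thm:main}
Let $K\ne0$, and consider a firing state satisfying
\begin{equation}
KF'(u_*)<1,\qquad n\Omega_0\notin[\nu_1,\nu_2]\quad(n=2,3,\dots).
\label{cond}
\end{equation}
There are constants $\eps_0,C>0$ for which the following hold.

(a) There are $C^1$ functions $\Omega(a)$, $U(\zeta)$, and $A(\omega,\zeta)$, defined for small $a\ge0$ and small $\zeta\in\mathbb C$, with
\[
\Omega(0)=\Omega_0,\qquad U(\zeta)=u_*+2\re\zeta+O(|\zeta|^2),\qquad A(\omega,0)=\alpha_*(\omega),
\]
such that $\rho_\zeta=\Pi_{A(\omega,\zeta)}$ and $u=U(\zeta)$ solve Eq.~\eqref{pde} with $J=0$ whenever $\dot\zeta=i\Omega(|\zeta|)\zeta$.

(b) Let $|\zeta_0|\le\eps_0$ and $0<\eps\le\eps_0$. Suppose that $|J|\le\eps m$, that the initial density is within $\eps$ of $\rho_{\zeta_0}$ in $C^5(S^1\times I)$, and that it is a Poisson kernel at $\omega=\omega_1$ and at $\omega=\omega_2$. Then there is a curve $\zeta(t)$ with $\zeta(0)=\zeta_0$ such that
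\begin{equation}
|u(t)-U(\zeta(t))|+\big|\dot\zeta-i\Omega(|\zeta|)\zeta\big|\le C\eps\,m(t)\qquad(t\ge0).
\label{mainbound}
\end{equation}
The amplitude $|\zeta(t)|$ has a limit $a_\infty$, and $\big||\zeta(t)|-a_\infty\big|\le C\eps/L(t)$. The difference $\rho-\rho_{\zeta(t)}$ is bounded by $C\eps$ and tends weakly to zero on $S^1\times I$.

(c) If the population starts in the firing state and $J=\eps J_0$, where $J_0$ is fixed and $|J_0|\le m$, then
\[
a_\infty=\eps\,\frac{|\hat J_0(i\Omega_0)|}{|D'(i\Omega_0)|}+o(\eps)\qquad(\eps\to0).
\]
\end{theorem}

If the requirement at $\omega_1$ and $\omega_2$ is dropped, the proof still gives Eq.~\eqref{mainbound} on $[0,T]$ with $\eps L(T)^2$ in place of $\eps$, provided $\eps L(T)^2\le\eps_0$. Arbitrary small $C^5$ perturbations are thus controlled for times of order $\exp(c\,\eps^{-1/2})$.

Our second theorem specializes to the original model.

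\begin{theorem}\label{thm:KSS}
Let $g=1$ on $[0,1]$ and $P=\delta$.

(a) For every $K\ge20$, the steady state of highest activity is a firing state satisfying Eq.~\eqref{cond}. Hence Theorem~\ref{thm:main} applies to it.

(b) Let $K>0$ and $J=0$. If the fraction $p$ of elements starting outside $0<\theta\le\pi$ satisfies $4K^2p<1$, then $\int_0^\infty\sigma\,dt\le2p$.
\end{theorem}

Theorem~\ref{thm:main}(a) is a version of the Lyapunov center theorem for reversible systems~\cite{Devaney}. The same reversibility is known to produce neutral families of orbits in arrays of identical Josephson junctions~\cite{TMSW}. The main work lies in part (b). We follow the solution with a moving point on the disk and write the error as an integral over complex frequencies. Its slowly decaying part comes from the two edges. By taking the two edge contributions as new unknowns, we obtain a Volterra system with an integrable kernel. The same unknowns show that the feedback drives the perturbation at the edges to zero like $1/\log t$, which is just fast enough to control the nonlinear terms.

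\subsection{Pulsating states}

We first prove Theorem~\ref{thm:main}(a). By Lemma~\ref{lem:D} and Eq.~\eqref{cond}, there is a bounded complex neighborhood $\mathcal N$ of $I$, symmetric about the real axis, on which $g$ and $\nu$ are holomorphic and $\nu$ stays a positive distance from $\Omega_0\mathbb Z$. For a continuous $2\pi$-periodic function $w(\psi)$, consider
\begin{equation}
\Omega\,\partial_\psi A=i(\omega+u_*+w)A+\frac i2(1+A^2),
\label{periodic}
\end{equation}
with $A$ in the Banach space of bounded holomorphic maps $\mathcal N\to C^1(S^1)$. The linearization at $(\Omega,w,A)=(\Omega_0,0,\alpha_*)$ is $\Omega_0\partial_\psi-i\nu$, which is invertible from $C^1$ to $C^0$ uniformly on $\mathcal N$. The implicit function theorem gives a locally unique solution $A$, smooth in $(\Omega,w)$.

If $w$ is real and even, then $\overline{A(\bar\omega,-\psi)}$ also solves Eq.~\eqref{periodic}, so it equals $A(\omega,\psi)$. Since $h$ has real coefficients,
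\[
\mathcal G(\Omega,w)=u_*+w-K\re\int_I g\,h(A)\,d\omega
\]
maps even continuous functions to even continuous functions. Also $\mathcal G(\Omega,0)=0$.

We apply the Crandall-Rabinowitz theorem~\cite{CR}. For a smooth map of this kind, it says the following. If $\mathcal G_w(\Omega_0,0)$ has kernel spanned by $w_0$, and its range has codimension one and does not contain $\mathcal G_{\Omega w}(\Omega_0,0)w_0$, then $\mathcal G$ vanishes on a smooth curve $(\Omega(a),\,aw_0+O(a^2))$ through $(\Omega_0,0)$.

Here $\mathcal G_w(\Omega,0)$ multiplies $\cos n\psi$ by $D(in\Omega)$. It is the identity minus a compact operator, since $A$ is $C^1$ in $\psi$. By Lemma~\ref{lem:D}, $D(in\Omega_0)$ vanishes only for $n=1$, and $D'(i\Omega_0)\ne0$. The hypotheses therefore hold with $w_0=2\cos\psi$.

Set $\zeta=ae^{i\psi}$ and $U=u_*+w$. Expanding Eq.~\eqref{periodic} in $a$ gives
\[
A=\alpha_*+\frac{\alpha_*\zeta}{\Omega_0-\nu}-\frac{\alpha_*\bar\zeta}{\Omega_0+\nu}+a^2A_2(\omega,a,\psi),
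\]
where $A_2$ is $C^1$ in $(a,\psi)$. The last term has gradient $O(|\zeta|)$ in the $\zeta$ plane. Hence $A$ and $U=K\re\int_I g\,h(A)\,d\omega$ are $C^1$ in $\zeta$, which proves part (a). Writing $\partial_1$ for the derivative with respect to $\re\zeta$, we also have
\begin{equation}
\partial_1A=\frac{2\nu\alpha_*}{\Omega_0^2-\nu^2}+O(|\zeta|)
\label{dA}
\end{equation}
uniformly on $\mathcal N$.

\subsection{Reduction to a Volterra system}

From now on, $C$ denotes constants depending only on $g$, $P$, $K$, and $u_*$. We use without comment the elementary facts
\[
\int_t^\infty m=\frac1{L(t)},\qquad m(t/2)\le Cm(t),\qquad m*m\le Cm,\qquad
\int_0^tL^{-q}\le\frac{C(1+t)}{L(t)^q}\quad(q=1,2,3),
\]
where $*$ is convolution on $[0,t]$.

\subsubsection{Complex frequencies}

Define
\[
A^\#(\omega,\zeta)=\overline{A(\bar\omega,\zeta)},\qquad
\Lambda(\omega,\zeta)=\omega+U+\tfrac12(A+A^\#).
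\]
Then $\Lambda$ is real for real $\omega$, and $\Lambda(\omega,0)=\nu$, whose derivative exceeds $1$ on $I$. Consider the rectangle
\[
\mathcal R=\{\omega=x+i\eta:\ x\in I,\ 0\le\eta\le\eta_0\}\subset\mathcal N .
\]
Fix $\eta_0\le1$ so small that, near $\mathcal R$ and for small $\zeta$, both $A$ and $A^\#$ lie in a fixed compact subset of the unit disk and $\re\partial_\omega\Lambda\ge1$. It follows that
\begin{equation}
\im\Lambda\ge\eta\quad\text{on }\mathcal R .
\label{damp}
\end{equation}
Let $\Gamma$ be the path from $\omega_1$ to $\omega_2$ along the other three sides of $\mathcal R$. We call its vertical sides the \emph{legs}.

Add to $A(\omega,\zeta_0)$ an affine function of $\omega$, of size $O(\eps)$, so that the sum $\alpha_0(\omega)$ matches the Poisson parameters of the initial density at $\omega_1$ and $\omega_2$. The initial density is then $\Pi_{\alpha_0}+f$. The remainder $f$ has zero mean in $\theta$, vanishes at both edges, and satisfies $\|f\|_{C^5}\le C\eps$.

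Let $\Phi_{\omega,t}$ be the flow of Eq.~\eqref{riccati} under the actual drive $u(t)$. For $\omega\in\mathcal R$ it maps the closed unit disk into itself, because $d|\alpha|^2/dt=-2\eta$ on the boundary. It depends holomorphically on $\omega$. With $\alpha(\omega,t)=\Phi_{\omega,t}(\alpha_0(\omega))$, linearity of the transport equation gives
\begin{equation}
u=K\re\int_Ig\,h(\alpha)\,d\omega+K\sigma_f+J,
\label{usplit}
\end{equation}
where $\sigma_f(t)$ is the activity carried by the transported $f$.

\subsubsection{A moving frame}

Define $\zeta(t)$ and the error $v(t)$ by
\begin{equation}
\dot\zeta=i\Omega(|\zeta|)\zeta+\Omega_0v,\qquad v=u-U(\zeta),\qquad\zeta(0)=\zeta_0 .
\label{observer}
\end{equation}
This is a modulation equation in the spirit of Ref.~\cite{Weinstein}, with the usual orthogonality condition replaced by the feedback of an observer~\cite{Luenberger}. We measure the deviation from the disk by
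\[
\beta=\frac{\alpha-A}{1-A^\#\alpha},
\]
with $A$ and $A^\#$ evaluated at $\zeta(t)$. When $v=0$, the logarithmic derivatives of the numerator and denominator are $i(\omega+U)+\frac i2(\alpha+A)$ and $\frac i2(\alpha-A^\#)$, whose difference is $i\Lambda$. Restoring the terms proportional to $v$ gives
\begin{equation}
\dot\beta=i\Lambda\beta+v\,Q(\omega,\zeta,\beta),\qquad
Q=\frac{[i(\beta+A)-\Omega_0\partial_1A](1+A^\#\beta)+\Omega_0\beta(\beta+A)\partial_1A^\#}{1-AA^\#}.
\label{beta}
\end{equation}
Since $|\alpha|\le1$, the variable $\beta$ is bounded. Thus $Q$ is bounded, and Lipschitz in $\omega$ and $\beta$.

Now subtract $U(\zeta)$ from Eq.~\eqref{usplit} and deform $I$ to $\Gamma$. As long as $\beta$ is small,
\begin{equation}
v=\re\int_\Gamma H\beta\,d\omega+O\Big(\int_\Gamma|\beta|^2|d\omega|\Big)+K\sigma_f+J,\qquad
H(\omega,\zeta)=Kg\,h'(A)(1-AA^\#).
\label{vGamma}
\end{equation}

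\subsubsection{The edge variables}

The damping in Eq.~\eqref{damp} vanishes at the feet of the legs. The resulting slow tail is described by
\[
k(t)=\int_0^1e^{-\eta t}\,d\eta,\qquad \hat k(\lambda)=\log(1+1/\lambda).
\]
This function is comparable to $(1+t)^{-1}$, and $|k'|\le C(1+t)^{-2}$.

Although $k$ is not integrable, its resolvent is. Define $r$ by $k-r*k=r$, so that $1-\hat r=1/(1+\hat k)$. The transform $\hat r$ has a cut on $[-1,0]$ and one pole, at $-e/(e-1)$. Collapsing the inversion contour onto them gives
\[
r(t)=\int_0^1\frac{e^{-\eta t}\,d\eta}{[1+\log(1/\eta-1)]^2+\pi^2}+\text{const}\cdot e^{-et/(e-1)} .
\]
So $r$ is Lipschitz, and splitting the integral at $\eta=t^{-1/2}$ shows that $|r|\le Cm$.

For $j=1,2$, put $\beta_j(t)=\beta(\omega_j,t)$ and $Q_j(t)=Q(\omega_j,\zeta(t),\beta_j(t))$, and introduce the real functions
\[
\phi_j(t)=\int_0^t\Lambda(\omega_j,\zeta(s))\,ds,\qquad
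\tau_j(t)=\int_0^t\partial_\omega\Lambda(\omega_j,\zeta(s))\,ds .
\]
Note that $1\le\dot\tau_j\le C$. Let
\[
k_j(t,s)=e^{i[\phi_j(t)-\phi_j(s)]}\,k\big(\tau_j(t)-\tau_j(s)\big),
\]
and define $r_j(t,s)$ from $r$ in the same way. Our new unknowns are
\begin{equation}
Y_j(t)=k_j(t,0)\beta_j(0)+\int_0^tk_j(t,s)Q_j(s)v(s)\,ds .
\label{Ydef}
\end{equation}
After we multiply by $e^{-i\phi_j}$ and use $\tau_j$ as time, this becomes a convolution with $k$. Applying $1-r*$ and changing back gives the exact identity
\begin{equation}
Y_j(t)=r_j(t,0)\beta_j(0)+\int_0^tr_j(t,s)\big[\dot\tau_jY_j+Q_jv\big](s)\,ds .
\label{Yeq}
\end{equation}

Set $X=(v,Y_1,Y_2,\bar Y_1,\bar Y_2)$. We work on an interval $[0,T]$ on which
\begin{equation}
|\zeta|\le\eps_1,\qquad M:=\eps+\sup_{0\le t\le T}\frac{|X(t)|}{m(t)}\le\eps_1 .
\label{boot}
\end{equation}
The small number $\eps_1$ will be fixed later, and no constant $C$ depends on $\eps_1$ or $T$. Equations~\eqref{damp} and \eqref{beta} give $|\beta|\le CM$ on $\mathcal R$, so Eq.~\eqref{vGamma} applies.

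\subsubsection{Decay estimates}

\begin{lemma}\label{lem:edge}
Under Eq.~\eqref{boot}, for $0\le\eta\le\eta_0$,
\begin{align}
|\beta(\omega_j+i\eta,t)|&\le\frac{CM}{L(t)(1+\eta t)},\label{leg1}\\
|\beta(\omega_j+i\eta,t)-\beta_j(t)|&\le\frac{CM}{L(t)}\min\{1,\eta(1+t)\}.\label{leg2}
\end{align}
Moreover, $\int_\Gamma|\beta|^2|d\omega|\le CM^2m(t)$.
\end{lemma}

\begin{proof}
We begin at the edge itself. Duhamel's formula for $\beta_j$ is Eq.~\eqref{Ydef} with the function $k$ replaced by $1$. The bound on $k'$ gives
\[
\big|k(\tau_j(t)-\tau_j(s))-k(\tau_j(t))\big|\le\frac{Cs}{(1+t)(1+t-s)} .
\]
Comparing $k(\tau_j(t))\beta_j(t)$ with $Y_j(t)$, we obtain
\[
|\beta_j(t)|\le C(1+t)|Y_j(t)|+CM\int_0^t\frac{ds}{L(s)^2(1+t-s)}\le\frac{CM}{L(t)} .
\]
In the last integral, $s<t/2$ contributes $O(L^{-2})$ and $s>t/2$ contributes $O(L^{-1})$.

Next let $y(t)$ be the left side of Eq.~\eqref{leg2}. Then $y(0)\le C\eps\eta$. Subtracting two copies of Eq.~\eqref{beta} gives
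\[
\dot y\le(-\eta+C|v|)y+C\eta(|\beta_j|+|v|).
\]
Since $\int|v|\le1$, Gronwall's inequality yields
\[
y(t)\le CM\eta\Big[e^{-\eta t}+\int_0^t\frac{e^{-\eta(t-s)}}{L(s)}\,ds\Big].
\]
Dropping the exponentials bounds this by $CM\eta(1+t)/L(t)$. Splitting the integral at $t/2$ and using $\eta(1+t)e^{-\eta t/2}\le C$ bounds it by $CM/L(t)$. This proves Eq.~\eqref{leg2}. It also shows that $|\beta|\le CM/L$ on the legs, which is Eq.~\eqref{leg1} for $\eta t\le1$.

For $\eta t\ge1$, Duhamel's formula started at time $t/2$ gives
\[
|\beta(\omega_j+i\eta,t)|\le CM\Big[\frac{e^{-\eta t/2}}{L(t)}+\frac{m(t)}\eta\Big],
\]
and Eq.~\eqref{leg1} follows. Squaring it and integrating over $\eta$ gives $CM^2m$. On the top of $\Gamma$ the damping rate is at least $\eta_0$, so $|\beta|\le CMm$ there.
\end{proof}

\begin{lemma}\label{lem:free}
Under Eq.~\eqref{boot}, $|\sigma_f(t)|\le C\eps(1+t)^{-2}$. If $f$ is not required to vanish at the edges, then $|\sigma_f(t)|\le C\eps(1+t)^{-1}$.
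\end{lemma}

\begin{proof}
Equation~\eqref{beta} holds for every solution of Eq.~\eqref{riccati} in the closed unit disk, and the change from $\alpha$ to $\beta$ is uniformly bi-Lipschitz there. Gronwall's inequality for the difference of two solutions therefore gives $|\Phi_{\omega,t}'(z)|\le Ce^{-\eta t}$.

Both $\alpha_0$ and its image $\alpha$ lie in a fixed compact subset of the disk. By the Schwarz-Pick lemma, $1-|z|\le C(1-|\Phi_{\omega,t}(z)|)$. Also $|h'(z)|\le C(1-|z|)^{-2}$, since the $p_n$ are bounded. Let $h_n(\omega,t)$ be the Taylor coefficients of $h\circ\Phi_{\omega,t}$. Cauchy's estimate for the derivative on $|z|=n/(n+1)$ gives
\[
|h_n(\omega,t)|\le Cne^{-\eta t}\qquad(n\ge1).
\]

Put $f_n(\omega)=\int e^{in\theta}f\,d\theta$. Then $f_0=0$ and $\|f_n\|_{C^2(I)}\le C\eps n^{-3}$. Since $P$ is the boundary value of $\re h$ in the sense of measures,
\[
\sigma_f=\re\sum_{n\ge1}\int_Ig\,f_n\,h_n\,d\omega .
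\]
Extend $\varphi=gf_n$ to $\mathcal R$ as $\varphi(x)+i\eta\varphi'(x)$. The $\bar\partial$ derivative of this extension is $\frac i2\eta\varphi''$, and on the legs its modulus is $\eta|\varphi'|$. As $h_n$ is holomorphic in $\omega$, Green's formula gives
\[
\Big|\int_I\varphi h_n\,d\omega\Big|\le C\eps n^{-2}\Big[\int_0^{\eta_0}\eta e^{-\eta t}d\eta+e^{-\eta_0t}\Big]\le\frac{C\eps}{n^2(1+t)^2}.
\]
Summing over $n$ proves the first claim. If $\varphi(\omega_j)\ne0$, the factor $\eta$ is lost on the legs, which gives the second.
\end{proof}

\subsubsection{The closed system}

Let $E(\omega,t,s)=\exp\big(i\int_s^t\Lambda(\omega,\zeta)\big)$, so that $|E|\le e^{-\eta(t-s)}$. On leg $j$, Taylor expansion of $\Lambda$ in $\eta$ gives
\[
\Big|E-e^{i[\phi_j(t)-\phi_j(s)]}e^{-\eta[\tau_j(t)-\tau_j(s)]}\Big|\le C\eta^2(t-s)e^{-\eta(t-s)} .
\]
Consequently, if $q$ is bounded on $\Gamma$ and Lipschitz on the legs, then
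\begin{equation}
\int_\Gamma H(\omega,\zeta(t))\,E\,q\,d\omega=\sum_{j=1}^2c_j(t)k_j(t,s)q(\omega_j)+O\big((1+t-s)^{-2}\big),
\label{expand}
\end{equation}
where $c_1=iH(\omega_1,\zeta)$ and $c_2=-iH(\omega_2,\zeta)$. The error is proportional to the sum of the two bounds on $q$.

Insert Duhamel's formula
\[
\beta(\omega,t)=E(\omega,t,0)\beta(\omega,0)+\int_0^tE(\omega,t,s)\,Q\big(\omega,\zeta(s),\beta(\omega,s)\big)\,v(s)\,ds
\]
into the first term of Eq.~\eqref{vGamma}. Equation~\eqref{expand} applies directly to $q=\beta(\cdot,0)$. Before applying it to $Q$, we replace $\beta(\omega,s)$ by $\beta_j(s)$ on leg $j$, so that the Lipschitz bound is uniform in $s$. By Eq.~\eqref{leg2}, this replacement costs at most
\[
CM^2\int_0^t\frac{m(s)}{L(s)}\min\Big\{\frac1{1+t-s},\frac{1+s}{(1+t-s)^2}\Big\}\,ds\le CM^2m(t).
\]
Here we used the second entry of the minimum for $s<t/2$ and the first for $s>t/2$. Together with Lemmas~\ref{lem:edge} and \ref{lem:free}, this turns Eq.~\eqref{vGamma} into
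\begin{equation}
v(t)=\re\Big[\sum_{j}c_jY_j+\int_0^tR(t,s)v(s)\,ds\Big]+J+O\big((\eps+M^2)m\big).
\label{veq}
\end{equation}
The kernel $R$ is the remainder in Eq.~\eqref{expand} for the modified $Q$, so $|R|\le C(1+t-s)^{-2}$.

Substitute Eq.~\eqref{Yeq} into Eq.~\eqref{veq}, and append Eq.~\eqref{Yeq} and its conjugate. The result is
\begin{equation}
X(t)=\int_0^tB(t,s)X(s)\,ds+(J,0,0,0,0)+O\big((\eps+M^2)m(t)\big),
\label{system}
\end{equation}
with $|B(t,s)|\le Cm(t-s)$. The term $\eps m$ in the error comes only from $f$ and $\beta(\cdot,0)$.

Setting $\zeta=0$ and $\beta=0$ in all the coefficients turns $B$ into a convolution kernel $B_0(t-s)$. The functions $H$, $Q$, $\Lambda$, and $\partial_\omega\Lambda$ are within $C\eps_1$ of these frozen values, and $k$ and $r$ are bounded and Lipschitz. Therefore
\begin{equation}
|B(t,s)-B_0(t-s)|\le\chi(t-s),\qquad \chi(t)=C\min\{m(t),\,\eps_1(1+t)\}.
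\label{close}
\end{equation}
By dominated convergence, $\|\chi\|_{L^1}\to0$ as $\eps_1\to0$.

\subsection{Nonlinear stability}

\subsubsection{The frozen system}

\begin{lemma}\label{lem:det}
We have $\det(1-\hat B_0(\lambda))\ne0$ for all $\re\lambda\ge0$.
\end{lemma}

\begin{proof}
First take $\re\lambda>0$. Substituting Eq.~\eqref{Yeq} into Eq.~\eqref{veq} is a row operation, so we may compute the determinant before the substitution. The block belonging to the four edge variables is diagonal. Its entries are $1-\hat r=1/(1+\hat k)$, evaluated at $(\lambda\mp i\nu_j)/\nu'(\omega_j)$.

Eliminating these variables undoes their introduction and leaves the scalar equation $v=G*v$, where
\[
G(t)=\re\int_IH(\omega,0)Q(\omega,0,0)e^{i\nu t}d\omega
=K\int_IW\Big[\frac{\sin\nu t}\nu-\frac{2\Omega_0\cos\nu t}{\nu^2-\Omega_0^2}\Big]d\omega .
\]
We have deformed $\Gamma$ back to $I$ and used Eqs.~\eqref{dA} and \eqref{beta}. Partial fractions and $D(i\Omega_0)=0$ give
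\[
K\int_I\frac{W\,d\omega}{(\nu^2-\Omega_0^2)(\lambda^2+\nu^2)}=\frac{D(\lambda)}{\lambda^2+\Omega_0^2}.
\]
Hence
\begin{equation}
\tilde D(\lambda):=1-\hat G(\lambda)=D(\lambda)\,\frac{(\lambda+\Omega_0)^2}{\lambda^2+\Omega_0^2},
\qquad
\det(1-\hat B_0)=\frac{\tilde D(\lambda)}{\prod_{j,\pm}\big[1+\hat k\big((\lambda\mp i\nu_j)/\nu'(\omega_j)\big)\big]} .
\label{Dtilde}
\end{equation}
The determinant is continuous on $\re\lambda\ge0$, since $B_0$ is integrable. By Lemma~\ref{lem:D}, the two simple zeros of $D$ cancel in $\tilde D$, and there are no others. At each point $\pm i\nu_j$, exactly one factor of the product diverges logarithmically. So does $\tilde D$, and their ratio has a nonzero limit.
\end{proof}

\subsubsection{A Volterra inequality}

We use the Paley-Wiener theorem in the following form (Ref.~\cite{GLS}, Chap.~2, Theorem~4.1). If $B_0\in L^1(0,\infty)$ is matrix valued and $\det(1-\hat B_0)\neq0$ on $\re\lambda\ge0$, then $1-B_0*$ has an inverse $1+S*$ with $S\in L^1(0,\infty)$. The next lemma upgrades this to a pointwise bound, in the manner familiar for subexponential kernels~\cite{CNW}.

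\begin{lemma}\label{lem:volterra}
Let $\chi$ be as in Eq.~\eqref{close}, with $\eps_1$ small enough. If a continuous function $X$ satisfies
\[
|X-B_0*X|\le\chi*|X|+\gamma m
\]
on $[0,T]$ for some constant $\gamma$, then $|X|\le C\gamma m$ there.
\end{lemma}

\begin{proof}
Let $B_1$ be $B_0$ cut off at time $\ell$. For large $\ell$, the operator $1-B_1*$ has an inverse $1+S*$, with $\|S\|_{L^1}$ bounded independently of $\ell$. The transform $\hat B_1$ is entire and tends to zero at infinity in every right half-plane. So $\det(1-\hat B_1)\ne0$ on $\re\lambda\ge-c$ for some $c>0$. The Paley-Wiener theorem gives $e^{ct}S\in L^1$, and then $S=B_1+B_1*S$ gives $|S|\le C_\ell e^{-ct}$. It follows that
\[
|X|\le\chi_1*|X|+C_\ell\gamma m,\qquad
\chi_1=(1+|S|*)\big(\chi+|B_0-B_1|\big)\le C_\ell m .
\]
We can make $\|\chi_1\|_{L^1}$ as small as we wish by fixing $\ell$ large and taking $\eps_1$ small. Integration then gives $\|X\|_{L^1(0,T)}\le C\gamma$. Finally,
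\[
(\chi_1*|X|)(t)\le\|\chi_1\|_{L^1}\sup_{[t/2,t]}|X|+C_\ell\,m(t/2)\,\|X\|_{L^1(0,T)} .
\]
Divide by $m(t)$ and take the supremum. Since $m(t/2)/m(t)$ is bounded by an absolute constant, the first term can be absorbed on the left.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(b)}

Under Eq.~\eqref{boot}, Eqs.~\eqref{system} and \eqref{close} and Lemma~\ref{lem:volterra} give $M\le C(\eps+M^2)$. Fix $\eps_1$ so small that this implies $M\le2C\eps$. By Eq.~\eqref{observer},
\begin{equation}
\Big|\frac{d|\zeta|}{dt}\Big|\le\Omega_0|v|,
\label{amp}
\end{equation}
so $|\zeta|\le|\zeta_0|+\Omega_0M$. For small $\eps_0$, both bounds in Eq.~\eqref{boot} are thus improved by a factor of two. They hold at $T=0$, where $|X|\le C\eps$, and by continuity they hold for all $T$. This proves Eq.~\eqref{mainbound}. Integrating Eq.~\eqref{amp} from $t$ to $\infty$ gives the statement about $a_\infty$.

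We turn to the density. Since $|\beta|\le C\eps$, we have $|\Pi_\alpha-\rho_\zeta|\le C\eps$. For real $\omega$, the map $\Phi_{\omega,t}$ is an automorphism of the disk taking $\alpha_0$ to $\alpha$. Its distortion on the circle is therefore uniformly bounded, and the transported $f$ is $O(\eps)$ as well.

For weak convergence it now suffices to test against $\varphi(\omega)e^{in\theta}$, with $\varphi$ a polynomial and $n\ge1$. The Poisson part contributes $\int_\Gamma\varphi\,(\alpha^n-A^n)\,d\omega$, which tends to zero by Lemma~\ref{lem:edge}. The contribution of $f$ tends to zero by the proof of Lemma~\ref{lem:free}, with $g$ and $h$ replaced by $\varphi$ and $z^n$. \qed

\medskip
For data with no restriction at the edges, take $\alpha_0=A(\cdot,\zeta_0)$. The second bound of Lemma~\ref{lem:free} gives $|\sigma_f|\le C\eps L(T)^2m$ on $[0,T]$, and the same argument yields the finite-time statement made after the theorem.

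\subsubsection{Proof of Theorem~\ref{thm:main}(c)}

Now $\zeta_0$, $f$, and $\beta(\cdot,0)$ all vanish. The error in Eq.~\eqref{system} is $O(\eps^2m)$, and Eq.~\eqref{close} holds with $\eps_1=C\eps$. Thus
\[
X-B_0*X=\eps(J_0,0,0,0,0)+o(\eps)\quad\text{in }L^1(0,\infty).
\]
By the Paley-Wiener theorem, $v/\eps$ converges in $L^1$ to the function $v_0$ with $\hat v_0=\hat J_0/\tilde D$. Equation~\eqref{observer} and dominated convergence give
\[
a_\infty=\Omega_0\Big|\int_0^\infty e^{-i\int_0^t\Omega(|\zeta|)}\,v(t)\,dt\Big|=\eps\,\Omega_0|\hat v_0(i\Omega_0)|+o(\eps).
\]
By Eq.~\eqref{Dtilde}, $\tilde D(i\Omega_0)=\Omega_0D'(i\Omega_0)$, which completes the proof. \qed

\medskip
The rate $m$ cannot be improved for the linear response $v_0$. If $\hat J_0(i\nu_j)\ne0$, then $\hat v_0(i\nu_j+x)$ vanishes exactly like $1/\log(1/x)$ as $x\downarrow0$. A bound $v_0=o(m)$ would make it vanish faster.

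\subsection{Narrow pulse}

We now prove Theorem~\ref{thm:KSS}. For $P=\delta$, $g=1$ on $[0,1]$, and $u>1$, the identities $(1\pm\alpha_*)^2=-2\alpha_*(\omega+u_*\mp1)$ give
\[
F(u)=\frac1{2\pi}\int_u^{u+1}\sqrt{\frac{x-1}{x+1}}\,dx,\qquad
W(\omega)=\frac1{2\pi}\sqrt{\frac{\omega+u_*-1}{\omega+u_*+1}} .
\]

\subsubsection{The on state}

The integrand of $F$ is bounded, increasing, and concave, and hence so is $F$. By concavity,
\[
2\pi F(2)\ge\tfrac12\big(3^{-1/2}+2^{-1/2}\big)>0.64,
\]
so $KF(2)>2$ for $K\ge20$. The equation $u=KF(u)$ therefore has exactly one root $u_*>2$, and $KF'(u_*)<1$ there. This is the steady state of highest activity.

For nonresonance, let $z=\nu_2^2/4=(u_*^2+2u_*)/4$. Since $u_*>2$,
\[
\nu_1^2-z=\tfrac14(3u_*^2-2u_*-4)\ge\tfrac12u_*,
\qquad\text{so}\qquad
\nu(\omega)^2-z\ge u_*\big(\tfrac12+2\omega\big).
\]
The weight $W$ is increasing, and $K\int_0^1W\,d\omega=u_*$. Chebyshev's inequality for oppositely ordered functions gives
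\[
K\int_0^1\frac{W\,d\omega}{\nu^2-z}\le\int_0^1\frac{d\omega}{\frac12+2\omega}=\frac{\log5}2<1 .
\]
The left side increases with $z$ below $\nu_1^2$ and equals $1$ at $\Omega_0^2$. Hence $\Omega_0^2>z$, that is, $2\Omega_0>\nu_2$. This proves part (a).

\subsubsection{The off state}

Let $\Sigma=\int_0^T\sigma\,dt$. Since $u\ge0$, every element crosses $\theta=0$ with speed at least $1$. So $\Sigma$ is at most the mean number of firings up to time $T$.

Before each firing, an element must cross the arc $[\pi,\pi+\arccos\omega]$. The only possible exception is the first firing of an element that starts outside $(0,\pi]$. On this arc $\omega+\cos\theta\le0$, so $\int u\,dt\ge\arccos\omega$ during each crossing. The total drive available is $K\Sigma$. With $x=\arccos\omega$, we get
\[
\Sigma\le p+\int_0^{\min\{K\Sigma,\,\pi/2\}}\frac{K\Sigma}x\,\sin x\,dx\le p+K^2\Sigma^2 .
\]
As $\Sigma$ is continuous in $T$ and starts at zero, it stays below the smaller root of this quadratic, which is at most $2p$. This proves part (b). \qed

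\subsection{Broad pulse}

For inhibitory coupling no calculation is needed. When $K<0$ we have $KF'<0$ and $\Omega_0>\nu_2$, so every firing state satisfies Eq.~\eqref{cond}. Since $0\le F\le p_0$, the intermediate value theorem provides a firing state whenever $\omega_1>1+|K|p_0$.

Theorem~\ref{thm:main} then gives persistent pulsations for every admissible pulse. This includes the broad pulse $P=1+\cos\theta$, for which only steady attractors were found in Ref.~\cite{OS}. For truncated distributions, therefore, no pulse is too broad to support a lasting rhythm. The critical width for the Lorentzian is a separate question, which we have not addressed.

\section{Conclusion}

We have determined the local nonlinear dynamics near the on state of the Kuramoto-Shinomoto-Sakaguchi model, with its original uniform distribution and delta pulses, for $K\ge20b$ and for smooth perturbations with the Ott-Antonsen form at the two edges. The bistability proposed in 1987 holds, but the active attractor is a continuum of rhythms with the steady state at its center. The Lorentzian model lacks the mechanism behind this, since its firing frequencies leave no gap for an undamped mode.

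The continuum requires no tuning beyond the symmetry of the pulse. Conditions~\eqref{cond} persist under small changes of the coupling, the pulse, and the density within our class. Heterogeneity erases the rest of a small perturbation and leaves the amplitude of the rhythm as a graded memory.

Several questions remain. The on state appears at $K\approx15.03b$, a value obtained by solving the self-consistency equation numerically, and we have not covered the range from there to $20b$. Near its lower end, harmonics of $\Omega_0$ fall inside the band of firing frequencies. Does the amplitude then drift slowly, and in which direction? We have also not proved that the phase of the rhythm converges, or that perturbations with arbitrary edge profiles remain small for all time. Finally, it would be interesting to learn what becomes of the disk when the pulse is skewed, when some elements stay silent, or when $N$ is finite.

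\end{document}
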